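# A short regret analysis for online route planning with on-time arrival reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driver repeatedly chooses a route and a departure time in a network whose travel time distributions are unknown. Jiang, Samaranayake and Zhao gave an algorithm for which two quantities grow at most logarithmically with the number of rounds: 1) the expected number of routes whose mean travel time is too long, and 2) the regret in squared arrival error. We give a short proof of both results, for the same algorithm and with smaller bounds.

**Keywords:** On-time arrival; Route planning; Online learning; Combinatorial semi-bandits

## 1. Introduction

A driver who must reach a customer at a fixed time needs a route that is predictable and not too slow, together with a good estimate of its duration. Jiang, Samaranayake and Zhao [5] showed how to learn these from repeated trips. This note simplifies the proof of their guarantee.

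**Problem formulation:** The network is a directed graph with nodes $v_1,\dots,v_{n+1}$ and a set $E$ of $m$ edges. The travel times $X_e\in[0,1]$ are independent, with unknown means $\mu_e$ and variances $\sigma_e^2$. Note that $\sigma_e^2\le\mu_e(1-\mu_e)\le 1/4$. A *path* always means a simple path from $v_1$ to $v_{n+1}$, so it has at most $n$ edges. For any quantity $w$ indexed by edges, write $w(\mathcal P)=\sum_{e\in\mathcal P}w_e$.

Let $L_{\min}=\min_{\mathcal P}\mu(\mathcal P)$. For a given $\theta\ge1$, the feasible paths form the set $\mathcal R_\theta=\{\mathcal P:\mu(\mathcal P)\le\theta L_{\min}\}$. A driver who leaves $D$ time units before the target arrival time faces the problem

$$\min_{\mathcal P\in\mathcal R_\theta,\ D}\ \mathbb E\big[(X(\mathcal P)-D)^2\big]. \tag{1}$$

**The known-model case:** By independence, every fixed $\mathcal P$ and $D$ satisfy

$$\mathbb E\big[(X(\mathcal P)-D)^2\big]=\sigma^2(\mathcal P)+(\mu(\mathcal P)-D)^2. \tag{2}$$

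The value of (1) is therefore $\mathrm{opt}=\min_{\mathcal P\in\mathcal R_\theta}\sigma^2(\mathcal P)$. This is a restricted shortest path problem, which the scheme of Lorenz and Raz [9] solves within a factor $1+\epsilon$ for any given $\epsilon>0$.

**The online learning problem:** Let $X_{e,s}$, for $e\in E$ and $s\ge1$, be mutually independent, with $X_{e,s}$ distributed as $X_e$. The $s$-th traversal of $e$ takes time $X_{e,s}$, which the driver observes. In round $t$ the driver chooses $\mathcal P_t$ and $D_t$ using past observations. With $T_{e,t}$ denoting the number of traversals of $e$ in rounds $1,\dots,t$, the regret and the number of violations are

$$\mathrm{Reg}(T)=\mathbb E\Bigg[\sum_{t=1}^T\Big(\sum_{e\in\mathcal P_t}X_{e,T_{e,t}}-D_t\Big)^2\Bigg]-T(1+\epsilon)\,\mathrm{opt},\qquad V(T)=\sum_{t=1}^T\mathbb 1\{\mathcal P_t\notin\mathcal R_\theta\}.$$

**Contributions:** Theorems 3.7 and 3.13 of [5] state that Algorithm 1 below satisfies

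$$\mathbb E[V(T)]\le m\left\lceil\frac{3n^2\theta^2\ln T}{2\Delta^2}\right\rceil+\frac{\pi^2m}{3}+2m, \tag{3}$$

$$\mathrm{Reg}(T)\le m\left\lceil\frac{3n^3\theta^2\ln T}{2\Delta^2}\right\rceil+\frac{2\pi^2mn}{3}+\frac{5mn^3\ln T}{2\Delta_\epsilon^2}+mn\ln T+2mn^2, \tag{4}$$

where $\Delta$ and $\Delta_\epsilon$ are the gap parameters of Section 3.1. We prove bounds that imply (3) and (4) for every $T\ge1$. The only external result in the analysis is McDiarmid's inequality.

The simplification comes from looking at sample counts only on the selected path. If all its edges are well sampled, then the round cannot be an exploration round, so every edge of the graph has met its exploration quota. Hence exploration and a poor choice of route have the same witness, namely an under-sampled edge of the selected path. The departure error can also be charged to the edges of that path. This gives one inequality per round, and summing it proves the regret bound.

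## 2. Related work

Algorithm 1 combines forced exploration [8,11] with optimistic estimates. The optimism argument is due, in the form used here, to Auer et al. [1] and, for approximation oracles, to Chen et al. [2]. Krishnamurthy [6] describes the template common to such proofs. Charging regret to the values of per-arm counters is a standard technique for combinatorial semi-bandits [2,7,12]. Applying bounded differences to the sample variance is also known, and Huang et al. [4] use confidence radii of the same form for means and variances. We claim none of these tools as new.

Hu et al. [3] recently studied online routing with an objective that combines the mean and the standard deviation. Their model has neither a departure time nor a constraint involving $L_{\min}$, so their results do not give (3) or (4).

The closest work is [5], which contains the only earlier proof of these bounds that we know. Our estimates of the budget $U$ and of the departure error follow its Lemmas 3.5 and 3.12. The proofs differ in three ways.

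(i) In [5], exploration rounds, rounds with a suboptimal feasible path, and departure errors are summed by three separate arguments and then assembled. Here the regret is summed once, and exploration rounds are never counted on their own.

(ii) In [5], means and variances have separate confidence events, each controlled by an imported lemma, and the case analysis for one is nested inside that for the other. Here there is one event, whose probability we bound directly.

(iii) In [5], the oracle's entire feasible set is identified with $\mathcal R_\theta$, and suboptimal paths are then excluded by contradiction. Here one direct lemma bounds both the mean and the variance of the selected path.

## 3. The algorithm and its analysis

We keep the assumption made in [5].

**Assumption 1.** Every edge $e$ lies on some path. One such path $\mathcal Q_e$ is fixed for each $e$.

How these paths are found plays no role in the bounds.

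### 3.1. Algorithm

Let $g(\mathcal P)=\sigma^2(\mathcal P)-(1+\epsilon)\,\mathrm{opt}$, and define

$$\Delta_\theta=\min_{\mathcal P\notin\mathcal R_\theta}\big(\mu(\mathcal P)-\theta L_{\min}\big),\qquad \Delta_\epsilon=\min\{g(\mathcal P):\mathcal P\in\mathcal R_\theta,\ g(\mathcal P)>0\}.$$

An empty minimum is $+\infty$, and $1/\infty=0$. The algorithm takes a parameter $\Delta\in(0,\Delta_\theta/4)$. Set

$$a=\frac{3n^2\theta^2}{2\Delta^2},\qquad \widehat\mu_{e,s}=\frac1s\sum_{j=1}^sX_{e,j},\qquad \widehat\sigma^2_{e,s}=\frac1{s-1}\sum_{j=1}^s(X_{e,j}-\widehat\mu_{e,s})^2 .$$

Within a round $t>2m$ we suppress the index $t$ and write

$$s_e=T_{e,t-1},\qquad \widehat\mu_e=\widehat\mu_{e,s_e},\qquad \widehat\sigma^2_e=\widehat\sigma^2_{e,s_e},\qquad r_e=\sqrt{\frac{3\ln t}{2s_e}}.$$

**Algorithm 1** (from [5]). In the first $2m$ rounds, run each $\mathcal Q_e$ twice with $D_t=n$. In each round $t>2m$:

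1. If some edge $e$ has $s_e<a\ln t$, take $\mathcal P_t=\mathcal Q_e$ for such an edge (exploration).
2. Otherwise, choose $\widehat{\mathcal P}$ minimizing $\widehat\mu(\mathcal P)$ and put
$$\overline\mu_e=\max\{0,\widehat\mu_e-r_e\},\qquad \overline\sigma^2_e=\max\{0,\widehat\sigma^2_e-\sqrt{5/3}\,r_e\},\qquad U=\theta\big(\widehat\mu(\widehat{\mathcal P})+r(\widehat{\mathcal P})\big).$$
Obtain $\mathcal P_t$ from the oracle of Definition 3.1.
3. Run $\mathcal P_t$ with $D_t=\widehat\mu(\mathcal P_t)$.

**Definition 3.1.** The oracle returns any path $\mathcal P_t$ satisfying

$$\overline\mu(\mathcal P_t)\le U,\qquad \overline\sigma^2(\mathcal P_t)\le(1+\epsilon)\min\{\overline\sigma^2(\mathcal P):\overline\mu(\mathcal P)\le U\}.$$

Such a path exists because $\overline\mu(\widehat{\mathcal P})\le U$.

**Remark 3.2.** The pseudocode in [5] leaves the departure time of exploration rounds implicit. Step 3 is the rule that [5, Lemma 3.12] uses for all $t>2m$.

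### 3.2. Notations for analysis

For $t>2m$, define the event

$$H_t=\big\{\,|\widehat\mu_e-\mu_e|\le r_e\ \text{ and }\ |\widehat\sigma^2_e-\sigma_e^2|\le r_e\ \text{ for all }e\in E\,\big\}.$$

A *charge* is an array of nonnegative, possibly random, numbers $c(e,s)$. Each counter is at least $2$ after initialization and increases whenever its edge is used. So no pair $(e,s)$ occurs twice on the left below, and for every outcome

$$\sum_{t=2m+1}^T\ \sum_{e\in\mathcal P_t}c(e,T_{e,t-1})\le\sum_{e\in E}\ \sum_{s=2}^Tc(e,s). \tag{5}$$

### 3.3. The expected number of constraint violations

We use McDiarmid's inequality [10] in the following form. If $F$ is a function of $s$ independent random variables, and changing any one of them changes $F$ by at most $1/s$, then $P[|F-\mathbb EF|>x]\le2\exp(-2sx^2)$ for all $x>0$.

**Lemma 3.3.** $\sum_{t>2m}P[\neg H_t]\le2$.

**Proof.** Fix $e$ and $s\ge2$. The estimators $\widehat\mu_{e,s}$ and

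$$\widehat\sigma^2_{e,s}=\frac1{s(s-1)}\sum_{1\le i<j\le s}(X_{e,i}-X_{e,j})^2$$

are unbiased. Changing one sample moves each by at most $1/s$: in the second, a sample occurs in $s-1$ terms, all lying in $[0,1]$. So each errs by more than $\sqrt{3\ln t/(2s)}$ with probability at most $2t^{-3}$. A union bound over two estimators, $m$ edges and the values $2\le s<t$ gives $P[\neg H_t]\le4m/t^2$. Finally, $\sum_{t>2m}t^{-2}\le1/(2m)$. □

The next lemma is deterministic and contains all we need about route selection.

**Lemma 3.4.** *Let $t>2m$. Suppose that $H_t$ holds and that $s_e\ge a\ln t$ for all $e\in\mathcal P_t$. Then*

$$\mathcal P_t\in\mathcal R_\theta\qquad\text{and}\qquad g(\mathcal P_t)<\sum_{e\in\mathcal P_t}\sqrt{\frac{8\ln t}{s_e}} .$$

**Proof.** An exploration path contains an edge with $s_e<a\ln t$, so $\mathcal P_t$ came from step 2. Thus $s_e\ge a\ln t$, that is, $r_e\le\Delta/(n\theta)$, for *all* $e\in E$. Hence $r(\mathcal P)\le\theta r(\mathcal P)\le\Delta$ for every path.

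Let $\mathcal P_{\min}$ attain $L_{\min}$. By $H_t$ and the choice of $\widehat{\mathcal P}$,

$$\theta L_{\min}\le\theta\mu(\widehat{\mathcal P})\le U\le\theta\widehat\mu(\mathcal P_{\min})+\Delta\le\theta L_{\min}+2\Delta .$$

Therefore

$$\mu(\mathcal P_t)\le\overline\mu(\mathcal P_t)+2r(\mathcal P_t)\le U+2\Delta\le\theta L_{\min}+4\Delta<\theta L_{\min}+\Delta_\theta,$$

and $\mathcal P_t\in\mathcal R_\theta$ by the definition of $\Delta_\theta$.

Let $\mathcal P^*\in\mathcal R_\theta$ attain $\mathrm{opt}$. On $H_t$ we have $\overline\mu_e\le\mu_e$ and $\overline\sigma_e^2\le\sigma_e^2$ for all $e$. So $\overline\mu(\mathcal P^*)\le\theta L_{\min}\le U$, and the oracle gives $\overline\sigma^2(\mathcal P_t)\le(1+\epsilon)\overline\sigma^2(\mathcal P^*)\le(1+\epsilon)\,\mathrm{opt}$. Consequently

$$g(\mathcal P_t)\le\sigma^2(\mathcal P_t)-\overline\sigma^2(\mathcal P_t)\le\big(1+\sqrt{5/3}\big)\,r(\mathcal P_t).$$

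The claim follows because $\sqrt{3/2}+\sqrt{5/2}<\sqrt8$. □

**Theorem 3.5.** *For every $T\ge1$, Algorithm 1 satisfies*

$$\mathbb E[V(T)]\le ma\ln T+2m+2 .$$

*In particular, (3) holds.*

**Proof.** For $2m<t\le T$, Lemma 3.4 gives

$$\mathbb 1\{\mathcal P_t\notin\mathcal R_\theta\}\le\mathbb 1\{\neg H_t\}+\sum_{e\in\mathcal P_t}\mathbb 1\{s_e<a\ln T\}.$$

Summed over $t$, the first term has expectation at most $2$ by Lemma 3.3, and the second is at most $ma\ln T$ by (5). Initialization adds at most $2m$. Since $2<\pi^2m/3$, (3) follows. □

### 3.4. The regret

The same two lemmas give the main theorem.

**Theorem 3.6.** *For every $T\ge1$, put $\ell=\max\{a,\ 8n^2/\Delta_\epsilon^2\}\ln T$. Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le\frac{mn}4(\ell+\ln T)+\frac n2+2mn^2 .$$

*In particular, (4) holds.*

**Proof.** Each of the first $2m$ rounds costs at most $n^2$. Let $2m<t\le T$. Conditionally on the past, $\mathcal P_t$ and $D_t$ are fixed, and the new samples are independent with their original distributions. By (2), the conditional expected regret of round $t$ is

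$$\rho_t=g(\mathcal P_t)+\big(\widehat\mu(\mathcal P_t)-\mu(\mathcal P_t)\big)^2 .$$

We always have $g(\mathcal P_t)\le n/4$. If $H_t$ holds and $s_e\ge\ell$ for all $e\in\mathcal P_t$, then Lemma 3.4 gives $\mathcal P_t\in\mathcal R_\theta$ and $g(\mathcal P_t)<\Delta_\epsilon$, so $g(\mathcal P_t)\le0$. Applying Cauchy–Schwarz to the square, we obtain in all cases

$$\rho_t\le\frac n4\,\mathbb 1\{\neg H_t\}+\sum_{e\in\mathcal P_t}c(e,s_e),\qquad c(e,s)=\frac n4\,\mathbb 1\{s<\ell\}+n(\widehat\mu_{e,s}-\mu_e)^2 . \tag{6}$$

Sum over $t$, apply (5), and then take expectations. The sample sizes on the right of (5) are deterministic, and $\mathbb E(\widehat\mu_{e,s}-\mu_e)^2=\sigma_e^2/s\le1/(4s)$. With Lemma 3.3 this gives

$$\sum_{t=2m+1}^T\mathbb E\rho_t\le\frac n2+\frac{mn}4\sum_{s=2}^T\Big(\mathbb 1\{s<\ell\}+\frac1s\Big)\le\frac n2+\frac{mn}4(\ell+\ln T),$$

which proves the bound. It implies (4) term by term, because

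$$\frac{mn\ell}4\le\frac{3mn^3\theta^2\ln T}{8\Delta^2}+\frac{2mn^3\ln T}{\Delta_\epsilon^2}\qquad\text{and}\qquad\frac n2\le\frac{2\pi^2mn}3 .\qquad\square$$

### 3.5. The cases when no valid $\Delta$ is known

For this situation, [5] follows [8] and uses the exploration threshold $a_t\ln t$. Here $a_t=n^2\theta^2f(t)$, and $f$ is positive and increases to infinity.

Our proof covers this variant as well. Fix $\Delta\in(0,\Delta_\theta/4)$ for the analysis only, and choose $t_0$ with $a_{t_0}\ge a$. For $t\ge t_0$, the proof of Lemma 3.4 applies with $a_t$ in place of $a$. Treat the earlier rounds like those in which $H_t$ fails. Since $a_t\le a_T$ for $t\le T$, the displayed bounds of Theorems 3.5 and 3.6 hold with $a_T$ in place of $a$, after adding $t_0$ and $nt_0/4$ respectively.

## 4. Discussion

### 4.1. A constant in the original proof

Display (8) of [5] bounds $\sigma_e^2-\overline\sigma_e^2$ by one confidence radius. The hypothesis there gives only twice the radius, since the estimate may already be one radius too low before the radius is subtracted. Correcting this multiplies the threshold in [5, Lemma 3.10] by four. Theorem 3.6 shows that (4) is nevertheless true as stated. The factor is recovered by bounding the variance of a path by $n/4$ instead of $n$.

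### 4.2. A sharper dependence on $\Delta_\epsilon$

A different charge, taken from the reverse amortization of Wang and Chen [12], reduces the order of the gap term from $mn^3\ln T/\Delta_\epsilon^2$ to $mn\ln T/\Delta_\epsilon$. This refinement is not needed for (3) or (4).

Suppose that $\Delta_\epsilon<\infty$, that the hypotheses of Lemma 3.4 hold in a round $t\le T$, and that $g(\mathcal P_t)>0$. Then $g(\mathcal P_t)\ge\Delta_\epsilon$, so

$$g(\mathcal P_t)\le2g(\mathcal P_t)-\Delta_\epsilon\le\sum_{e\in\mathcal P_t}h(s_e),\qquad h(s)=\max\Big\{0,\ \sqrt{\frac{32\ln T}{s}}-\frac{\Delta_\epsilon}n\Big\}.$$

Hence (6) remains valid if $\ell$ is replaced by $a\ln T$ and $h(s)$ is added to $c(e,s)$. Since $\sum_{s\ge1}h(s)\le\int_0^\infty h(x)\,dx=32n\ln T/\Delta_\epsilon$, the same summation yields

$$\mathrm{Reg}(T)\le\frac{mn}4(a+1)\ln T+\frac{32mn\ln T}{\Delta_\epsilon}+\frac n2+2mn^2 .$$
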